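# Shared-Policy Gradient Learning Reaches Equilibrium in Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-interested agents who train a single type-conditioned policy, the method behind reinforcement-learning simulators of dealer markets. Its convergence was known under a transitivity assumption, which already fails for two dealers choosing among three spreads. We show that no assumption on rewards or transitions is needed once the policy is a neural network rather than a table. We run constant-step policy gradient, with a log barrier and multiplicative noise, on a sufficiently large one-hidden-layer network with a skip connection, clipped weights and one type that is never drawn. In every finite partially observable Markov game and from every initialization, the last iterate converges almost surely to an $\epsilon$-equilibrium. Outside potential games, each regularized equilibrium of index $+1$ is reached with positive probability. Liquidity providers, liquidity takers and a calibrator may all learn on one timescale. The result is asymptotic, and we do not bound the time to convergence.

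## 1 Introduction

**Learning context.** In the over-the-counter market simulator of Vadori et al. (2020, 2022), liquidity providers (LPs) quote prices to the liquidity takers (LTs) they are connected to. Each agent has a random *type*, which encodes its preferences and connectivity and is drawn from a distribution called its *supertype*. A network takes the type as an input and is trained on the sum of the agents' individual policy gradients. A calibrator adjusts the supertypes so that the simulated market matches observed statistics.

Those authors prove convergence for tabular policies under *extended transitivity*: some bounded "skill" function must increase whenever an agent deviates profitably from the shared policy. Price competition need not have this property. Dealers undercut one another until one of them prefers to quote wide to its captive clients, and the cycle restarts. In section 5 we give such a market, in which the tabular algorithm fails with probability one.

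**Our goal and desiderata.** We ask whether shared-policy learning can converge in games with no special structure. We want a guarantee with four properties.

- **(Desideratum 1)** Rewards, transitions, connectivity and observations are arbitrary.
- **(Desideratum 2)** The update is a gradient step, with no averaging, extrapolation, equilibrium test, restart or learning rate schedule.
- **(Desideratum 3)** The policy itself converges, from every initialization.
- **(Desideratum 4)** LPs, LTs and the calibrator learn simultaneously.

**Our contributions.** Theorem 3.5 and corollary 4.1 meet all four. We keep the softmax output, the log barrier and the multiplicative form of the noise in Vadori et al. (2022, theorem 3.13), and replace their table by a network.

The role of transitivity is taken over by a dichotomy. In a potential game, learning climbs the potential. Any other game has small cycles of profitable deviations. Through the shared weights, the gain from these cycles can be stored in the barrier term of an unused type, and then spent to move the policy anywhere (lemma 3.3). The hidden layer can therefore reach features that make an equilibrium stable (lemma 3.4). The noise keeps changing the features for as long as the gradient does not vanish, so permanent cycling has probability zero.

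The result also covers discounted stochastic games (theorem 3.5) and sampled gradients (corollary 3.6). The required network size and step size depend on the game.

**Related work.** Global guarantees for policy gradient rely on structure, such as two-player zero-sum payoffs (Daskalakis et al., 2020), a potential (Leonardos et al., 2022), or the form of certain pricing games (Bichler et al., 2026). In general stochastic games, Giannou et al. (2022) prove local convergence and leave parametrized policies open. D'Andrea and Light (2026) prove that empirical distributions approach a set of coarse correlated equilibria. We know of no earlier global last-iterate guarantee for constant-step policy gradient in all finite games.

Regret testing reaches approximate Nash equilibria in broad classes of games (Foster and Young, 2006; Germano and Lugosi, 2007). It tests for equilibrium and redraws the strategy when the test fails. The principle of searching until the system comes to rest goes back to Ashby (1952), and underlies the universal stabilizers of Mårtensson (1985). We show that noisy gradient ascent on a shared network performs such a search by itself, although no weight ever moves against its gradient. The obstructions of Hart and Mas-Colell (2003), Milionis et al. (2023) and Biggar et al. (2026) concern deterministic dynamics on strategy profiles, and do not apply here.

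Local stabilization by a positive definite matrix is classical (Fisher and Fuller, 1958; Ballantine, 1968). We prove lemma 3.4 for completeness and claim no novelty for it. So and Ma (2025) and Mahesh et al. (2026) study how a chosen metric affects stability in games. Demichelis and Ritzberger (2003) and Du (2026) relate stability to the index. In our setting the metric is learned and the conclusion is global. Our proofs also borrow the loop idea behind the accessibility theorem of Chow (1939), the nearest-point argument of Bony (1969), and the attainability argument of Benaïm (1999).

## 2 Type-based multi-agent learning model

### 2.1 Agent types and shared equilibria

**Partially observable setting.** There are $N$ agents. The horizon and the sets of states, observations, actions and types are finite. An agent's type includes its class, such as LP or LT, and may include its index.

An *information state* $o\in\mathcal O$ consists of an agent's type and its own history of observations and actions. It carries a finite action set $\mathcal A_o$. A shared policy is an element $\pi$ of $\mathcal X=\prod_o\Delta(\mathcal A_o)$.

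Let $V_i(\pi',\pi)$ be the expected cumulative reward of agent $i$ when it uses $\pi'$ and all others use $\pi$. Following Vadori et al. (2022), set $\widehat V=\frac1N\sum_iV_i$, and call $\pi$ an *$\epsilon$-shared equilibrium* if
$$\widehat V(\pi',\pi)\le\widehat V(\pi,\pi)+\epsilon\qquad\text{for all }\pi'\in\mathcal X .$$
When types include indices, such a policy is an $N\epsilon$-Nash equilibrium.

**Discounted setting.** We also treat finite, fully observed stochastic games with discount factor $\zeta<1$ and an initial distribution $\mu$ of full support. Here $o=(i,\omega)$ consists of an agent and the current state, so policies are stationary.

In both settings $\widehat V$ is real analytic on a neighborhood of $\mathcal X\times\mathcal X$.

**Assumption 2.1 (Idle type).** There is an information state $o_0$ with two actions such that $\widehat V(\pi',\pi)$ depends on neither $\pi'(\cdot|o_0)$ nor $\pi(\cdot|o_0)$.

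This does not restrict the game. It suffices to add to the type space one type that is drawn with probability zero.

### 2.2 Shared network and update rule

**Regularized gradient.** At each $o$, fix the logit of one reference action at zero. The other logits form a vector $y\in\mathbb R^d$, with softmax policy $\pi_y$. Given positive weights $q=(q_{o,a})$, with totals $q_o=\sum_aq_{o,a}$, define
$$B(y)=\sum_{o,a}q_{o,a}\ln\pi_y(a|o),\qquad L(y',y)=\widehat V(\pi_{y'},\pi_y)+B(y'),\qquad g(y)=\nabla_1L(y,y).$$
Write $g=G+\nabla B$, so that $G$ is the shared policy gradient. We call the game *potential* if $G$ is the gradient of a function on $\mathbb R^d$.

Split $y=(x,s)$, where $s$ is the idle logit. By assumption 2.1,
$$g(x,s)=\big(f(x),\,-E'(s)\big).\tag{1}$$
Here $E$ is minus the barrier term of $o_0$, shifted so that its minimum is $E(s_0)=0$. It satisfies $E''>0$.

**Network.** Each logit has a fixed input embedding in $\mathbb R^m$. These embeddings are the rows of a matrix $Z\in\mathbb R^{d\times m}$, whose columns $z_1,\dots,z_m$ are nonzero. With $H$ hidden units and a skip connection, the logits are
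$$y=Zw+F(\psi),\qquad F(\psi)=\sum_{k=1}^Hv_k\tanh(Zu_k),$$
where $\tanh$ acts coordinatewise. The weights $w\in\mathbb R^m$ are unconstrained. The weights $\psi=(u,v)$ are clipped to
$$\Psi=[-R,R]^{mH}\times[1/R,R]^H .$$
The lower bound on $v_k$ prevents dead units.

**Definition 2.2 (Rich embedding).** $Z$ is *$\eta$-rich* if every unit vector with at most two nonzero coordinates is within distance $\eta$ of some $z_l/|z_l|$.

One can achieve this with $m=O(d^2/\eta)$. Independent Gaussian columns also achieve it almost surely once there are enough of them.

**Update rule.** All weights $\theta=(w,\psi)$ are trained with one constant step $\alpha$:
$$\theta_{n+1}=\operatorname{clip}\Big[\theta_n+\alpha\,\xi_n\odot\big(D_\theta y(\theta_n)^{\top}g(y_n)\big)\Big],\qquad y_n=y(\theta_n).\tag{2}$$

**Assumption 2.3 (Multiplicative noise).** The entries of $\xi_0,\xi_1,\dots$ are independent and identically distributed, nonnegative and bounded, with mean one. Zero is an accumulation point of their support.

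An example is $\xi=1+\phi$ with $\phi$ uniform on $(-1,1)$. The variance may be arbitrarily small. Unlike Vadori et al. (2022, theorem 3.13), we need the multipliers to come arbitrarily close to zero.

Away from the boundary of $\Psi$, the mean increment of $y_n$ is $\alpha K(\psi_n)g(y_n)+O(\alpha^2)$, where
$$K(\psi)=ZZ^\top+DF(\psi)DF(\psi)^\top$$
is the *kernel* of the network.

## 3 Game theoretical analysis and global convergence

Assumptions 2.1 and 2.3 hold throughout. Proofs are in the appendix.

### 3.1 Regularized equilibria

We call the points of $\mathcal N=\{y:g(y)=0\}$ *regularized equilibria*. They are approximate equilibria of the game when $q$ lies in the following nonempty open set $\mathcal Q_\epsilon$.

In the partially observable setting, write $\sigma'\succeq\sigma$ if the pair $\sigma=(o,a)$ equals $\sigma'$ or occurs in its history. Then $\mathcal Q_\epsilon$ consists of the weights
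$$q_\sigma=\sum_{\sigma'\succeq\sigma}c_{\sigma'},\qquad\text{where all }c_\sigma>0\text{ and }\sum_\sigma c_\sigma<\epsilon .$$
In the discounted setting, it consists of the positive weights whose totals satisfy $q_{(i,\omega)}<\epsilon(1-\zeta)\mu(\omega)/N$.

**Proposition 3.1.** *If $q\in\mathcal Q_\epsilon$ and $y\in\mathcal N$, then $\pi_y$ is an $\epsilon$-shared equilibrium. In the discounted setting it is an $\epsilon$-Markov perfect equilibrium.*

The *index* of $y^*\in\mathcal N$ is the sign of $\det(-Dg(y^*))$.

**Lemma 3.2.** *The field $g$ is analytic, $g$ and $Dg$ are bounded, and there are $C,\kappa>0$ such that*
$$\langle y,g(y)\rangle\le C-\kappa|y|.\tag{3}$$
*For almost every $q$, the set $\mathcal N$ is finite, $Dg$ is invertible on it, and the indices sum to one. If the game is not potential, then for almost every $q$ the matrix $Dg$ is also nonsymmetric at each point of $\mathcal N$.*

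### 3.2 Convergence of shared-policy learning without transitivity

An *improvement path* is a polygonal path such that $\langle\tau,g\rangle>0$ on each closed edge, where $\tau$ is the unit direction of the edge.

**Lemma 3.3.** *Let $g$ be any field of the form (1), where $f$ is analytic and is not a gradient, and $E$ is smooth with $E''>0$ and minimum $E(s_0)=0$. Then an improvement path leads from any point where $g\ne0$ to any other such point.*

Call a matrix *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 3.4.** *Let $A$ be a real $k\times k$ matrix with $\det A>0$ and $v^\top Av>0$ for some $v$. If $k\ge3$, suppose that $A$ is not symmetric. Then $-KA$ is Hurwitz for some symmetric positive definite $K$.*

We apply this to $A=-Dg(y^*)$, where the idle coordinate supplies the vector $v$. The idle type is therefore used both to move the policy and to stabilize it.

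**Theorem 3.5.** *Fix any game of section 2.1. For almost every $q$ there is $\eta>0$ with the following property. For every $\eta$-rich $Z$, all sufficiently large $H$ and $R$, and then all sufficiently small $\alpha>0$:*

1. *From every $\theta_0\in\mathbb R^m\times\Psi$, the logits generated by (2) converge almost surely to a point of $\mathcal N$. If $q\in\mathcal Q_\epsilon$, the policies therefore converge to an $\epsilon$-shared equilibrium, which is $\epsilon$-Markov perfect in the discounted setting.*
2. *Suppose the game is not potential and $y_0\notin\mathcal N$. For each $y^*\in\mathcal N$ of index $+1$, there is positive probability that $y_n\to y^*$ at a geometric rate.*
3. *If $y^*\in\mathcal N$ has index $-1$, then $K(\psi)Dg(y^*)$ has a positive eigenvalue for every $\psi$.*

The condition on $q$ is met by drawing the barrier weights once from any density on $\mathcal Q_\epsilon$. The other hyperparameters only have to be large or small enough, and none of them encodes an equilibrium.

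For small $\alpha$, every update satisfies $L(y_{n+1},y_n)\ge L(y_n,y_n)$, by inequality (6) in the appendix. The algorithm is thus still self-play by profitable deviations.

The exact gradient is not needed.

**Corollary 3.6 (Sampled gradients).** *In the partially observable setting, part 1 of theorem 3.5 remains true if $G(y_n)$ is replaced by its likelihood-ratio (REINFORCE) estimate from $(n+1)^3$ fresh episodes, drawn independently of $\xi_n$.*

## 4 Calibration of supertypes on a single timescale

Suppose a calibrator draws a supertype profile from a finite grid before each episode, unobserved by the traders. Its reward is any function of the episode, for example the fit to market share targets.

The two-timescale theorem of Vadori et al. (2022, theorem 4.7) assumes stationary LTs, a unique equilibrium that is Lipschitz in the calibrator's parameters, and transitivity of both the trading and the calibration games. We instead treat the calibrator as agent $N+1$, with its own type, on the same network as the LPs and LTs.

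**Corollary 4.1.** *Apply theorem 3.5 to this enlarged game, with $q\in\mathcal Q_{\epsilon/(N+1)}$. Almost surely, the trading policy and the calibrator's distribution both converge. The limiting trading policy is an $\epsilon$-shared equilibrium under the limiting distribution of supertypes. That distribution maximizes the calibration reward against the limiting trading policy, up to $\epsilon$.*

*Proof.* The enlarged game is finite and has perfect recall, so proposition 3.1 and theorem 3.5 apply. Use the equilibrium inequality first for deviations at the traders' information states only, and then at the calibrator's only. ∎

As in the earlier theorem, the calibrator is optimal against a fixed trading policy. We do not claim that it finds the best fit over all equilibria.

## 5 A dealer market example

Two LPs each quote a spread in $\{10,12,15\}$. There are twenty LTs, each trading one unit. Seven are connected only to the first LP and seven only to the second. The remaining six trade at the better quote, with ties split equally. Then $\widehat V(\pi',\pi)=\pi'^\top M\pi$, where
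$$M=\begin{pmatrix}100&130&130\\84&120&156\\105&105&150\end{pmatrix}.$$
The instability below is of the kind found by Hopkins and Seymour (2002) in models of price dispersion.

**Proposition 5.1.** *This game is not extended transitive, and its only shared equilibrium is uniform. There is $\epsilon_0>0$ such that the following hold for all sufficiently small $q$.*

1. *Consider the tabular update $y_{n+1}=y_n+\alpha\,\xi_n\odot g(y_n)$ with $\alpha$ small. For almost every $y_0$, almost surely, infinitely many iterates fail to be $\epsilon_0$-shared equilibria.*
2. *Consider any smooth parametrization with positive definite kernel $K$, in which no weight acts on both the idle logit and another logit. Then $K\,Dg$ has an eigenvalue with positive real part at every regularized equilibrium. The same holds if there is no idle type.*

By theorem 3.5, the network of section 2.2 converges almost surely in this market. Sharing weights across types is what makes its equilibrium stable.

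## 6 Conclusion

We showed that shared-policy gradient learning on a sufficiently large network converges to an approximate equilibrium in every finite game. The cycles that defeat tabular learning keep changing the network's features, and cannot persist forever.

Three questions remain open.

- The proof waits for a favorable run of noise, which may take extremely long. PPAD-hardness (Daskalakis et al., 2009) makes a general polynomial bound implausible, but one may hold for dealer markets.
- We showed that equilibria of index $-1$ are linearly unstable for all features, but not that they are reached with probability zero.
- We do not know whether sampling noise alone can replace the multipliers $\xi_n$.

## A Appendix

The constants $C$ and $c$ may change from line to line. Let $Q_{o,a}$ be the derivative of $\widehat V(\pi',\pi)$ with respect to $\pi'(a|o)$, at $\pi'=\pi=\pi_y$. Then
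$$g_{o,a}=G_{o,a}+q_{o,a}-q_o\pi(a|o),\qquad G_{o,a}=\pi(a|o)\Big(Q_{o,a}-\sum_b\pi(b|o)Q_{o,b}\Big).\tag{4}$$
We use (4) to define both quantities for the reference action too. Each sums to zero over $a\in\mathcal A_o$. Hence on $\mathcal N$ we have $g_{o,a}=0$ for every action.

**Proof of proposition 3.1.** In the partially observable setting we use the sequence form (von Stengel, 1996). Let $\chi_\sigma(\pi)$ be the product of an agent's own action probabilities up to and including $\sigma$. The vectors $\chi(\pi)$ form a convex set, $\widehat V(\pi',\pi)$ is affine in $\chi(\pi')$, and $B=\sum_\sigma c_\sigma\ln\chi_\sigma$.

Let $\pi=\pi_y$ and fix $\pi'$. For small $t\ge0$, the vector $(1-t)\chi(\pi)+t\chi(\pi')$ is positive, so it corresponds to a smooth curve of logits starting at $y$. Differentiating $L(\cdot,y)$ along this curve gives
$$0=\widehat V(\pi',\pi)-\widehat V(\pi,\pi)+\sum_\sigma c_\sigma\Big(\frac{\chi_\sigma(\pi')}{\chi_\sigma(\pi)}-1\Big).$$
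The gain from $\pi'$ is therefore at most $\sum_\sigma c_\sigma<\epsilon$.

In the discounted setting, let $o=(i,\omega)$. The policy gradient theorem gives
$$G_{o,a}=\frac1N\,\pi(a|o)\,\mathrm{Adv}_i(\omega,a)\sum_{t\ge0}\zeta^t\,\mathbb P[\omega_t=\omega],$$
where $\mathrm{Adv}_i$ is the advantage function of agent $i$. The sum is at least $\mu(\omega)$. By (4), $G_{o,a}<q_o\pi(a|o)$, so every advantage is below $\epsilon(1-\zeta)$. Summing discounted advantages along any deviation bounds its gain by $\epsilon$, from any initial state. ∎

**Proof of lemma 3.2.** By (4), $g$ is an analytic function of $\pi_y$, defined on a neighborhood of the compact set $\mathcal X$. This gives analyticity and boundedness of $g$ and $Dg$.

Since $y_{o,a}-\ln\pi(a|o)$ does not depend on $a$,
$$\langle y,G(y)\rangle=\sum_{o,a}G_{o,a}\ln\pi(a|o).$$
This is bounded because $|G_{o,a}|\le C\pi(a|o)$. By concavity, $\langle y,\nabla B(y)\rangle\le B(y)-B(0)$. Also $\min_a\ln\pi(a|o)\le-\max_a|y_{o,a}|$, so $B(y)\le-\kappa|y|$. This proves (3).

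Now fix the totals $q_o$, and let $\hat q\in\mathbb R^d$ collect the non-reference weights. By (4), $g=\hat q-h$ for a smooth map $h$ that does not depend on $\hat q$. By Sard's theorem, almost every $\hat q$ is a regular value of $h$. The zeros of $g$ are then nondegenerate, and by (3) they are finite in number. By (3) again, $-g$ is homotopic to the identity through nonvanishing fields on a large sphere. Hence the indices sum to one.

If the game is not potential, the set where $DG$ is symmetric is a proper analytic subset of $\mathbb R^d$. It is therefore null, and so is its image under $h$. For $\hat q$ outside this image, $Dg=DG+\nabla^2B$ is nonsymmetric on $\mathcal N$. Fubini's theorem completes the proof. ∎

**Proof of lemma 3.3.** It suffices to find a piecewise $C^1$ path $\gamma$ with $\langle\gamma',g(\gamma)\rangle>0$ on each closed piece. A sufficiently fine inscribed polygon is then an improvement path.

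Suppose first that the endpoints $(x,s)$ and $(\tilde x,\tilde s)$ have $s,\tilde s>s_0$. By analyticity, there are points $x_1$ arbitrarily close to $x$ where $Df$ is not symmetric. By Stokes' theorem, there are arbitrarily small oriented circles through $x_1$ with $\oint f\cdot dx>0$. Choose $x_1$ and the circle so that $\int|f|\,|dx|$, taken over $[x,x_1]$ and one turn of the circle, is less than $E(s)/2$.

Let $x(t)$, $0\le t\le1$, go straight to $x_1$, make $k$ turns of the circle, and go straight to $\tilde x$. For large $k$, the function
$$b(t)=E(s)+\int_0^t\langle f(x(r)),x'(r)\rangle\,dr$$
is positive on $[0,1]$ and ends above $E(\tilde s)$. The same holds for $b(t)-\delta t$ if $\delta>0$ is small.

Define $s(t)>s_0$ by $E(s(t))=b(t)-\delta t$. The path $\gamma(t)=(x(t),s(t))$ satisfies
$$\langle\gamma',g(\gamma)\rangle=b'-(b'-\delta)=\delta>0.$$
It ends at $(\tilde x,s(1))$ with $s(1)>\tilde s$. Lowering the last coordinate to $\tilde s$ is also an improvement. The case $s,\tilde s<s_0$ is symmetric.

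To cross the hyperplane $s=s_0$ in either direction, choose $x_2$ with $f(x_2)\ne0$. Use a short segment through $(x_2,s_0)$ with direction $(f(x_2),\pm1)$. An endpoint lying on that hyperplane has $f\neq0$, so half of such a segment connects it to either side. ∎

**Proof of lemma 3.4.** View $A$ as the bilinear form $A(x,x')=x^\top Ax'$, with symmetric part $S$ and antisymmetric part $\Omega$. Call $v$ *positive* if $A(v,v)>0$. Positive vectors form a nonempty open set. The sign of the determinant of $A$ on a subspace does not depend on the basis. We use induction on $k$, the case $k=1$ being clear.

*Step 1: some plane $\Pi$ contains a positive vector and has $\det A|_\Pi>0$.* For $k=2$ take the whole space, so let $k\ge3$. In a basis $(x,x')$ of a plane,
$$\det A|_\Pi=\det S|_\Pi+\Omega(x',x)^2 .$$
If $S$ is positive definite on some plane, take that plane. If $S$ has a nonzero kernel vector $x$, then $\Omega x=Ax\ne0$. Choose a positive $v$ with $\Omega(v,x)\ne0$, and take the span of $x$ and $v$.

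In the remaining case $S$ has signature $(1,k-1)$. Choose $x,x'$ spanning a negative definite plane. After a perturbation and a change of sign, we may assume $\Omega(x',x)>0$. Choose a positive $v$ with $\Omega(v,x)>0$, and put $v_t=(1-t)x'+tv$.

The determinant of $S$ in the basis $(x,v_t)$ is positive at $t=0$ and negative at $t=1$. Meanwhile $\Omega(v_t,x)$ stays bounded away from zero. Take $t$ at which that determinant is negative and sufficiently close to zero. The plane is then indefinite, so it contains a positive vector, and $\det A|_\Pi>0$.

*Step 2: restriction to a hyperplane.* Take a positive $v\in\Pi$ and let $W=\{x:A(x,v)=0\}$. The form $A$ is block triangular on $W\oplus\mathbb Rv$, so $\det A|_W>0$. The same argument inside $\Pi$ shows that the line $W\cap\Pi$ contains a positive vector.

Both properties survive a small perturbation of $W$. If $k\geq4$, perturb $W$ so that $\Omega|_W\ne0$. The induction hypothesis then gives a matrix $K_W$ for $A|_W$.

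*Step 3: extension.* Let the columns of $P$ extend the chosen basis of $W$ to a basis of $\mathbb R^k$, and consider $\operatorname{diag}(K_W,\delta)\,P^\top AP$. At $\delta=0$ it has a simple zero eigenvalue and $k-1$ eigenvalues with positive real part. For small $\delta>0$ the eigenvalue near zero is real, and it is positive because the determinant is positive. Finally, this matrix is similar to $KA$ with $K=P\operatorname{diag}(K_W,\delta)P^\top$. ∎

**Preliminaries for theorem 3.5.** Fix $q$ as in lemma 3.2. We always take $\eta<d^{-1/2}$, so that an $\eta$-rich $Z$ has rank $d$.

The pair $X_n=(y_n,\psi_n)$ is a Markov chain on $\mathbb R^d\times\Psi$. We write $X_{n+1}=T_{\xi_n}(X_n)$, where $T$ is jointly continuous, and let $\mathcal F_n$ be the history before step $n$. Since the noise and $DF$ are bounded,
$$|X_{n+1}-X_n|\le C\alpha|g(y_n)|.\tag{5}$$

In lemmas A.1 to A.4 the game is not potential. Call an improvement path *$\rho$-steep* if $\langle\tau,g\rangle\ge\rho|g|$ along it. Using (3), fix a closed ball $\mathcal B$ centered at the origin such that $\langle -y/|y|,g(y)\rangle\ge\kappa/2$ outside its interior.

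**Lemma A.1.** *There is $\rho\in(0,1)$ such that a $\rho$-steep path leads from every $y\notin\mathcal N$ to every $\tilde y\in\mathcal B\setminus\mathcal N$.*

*Proof.* Consider a field covered by lemma 3.3 and a compact set on which it does not vanish. An improvement path remains one when its end vertices move slightly. By compactness, all ordered pairs of points in the set are joined by paths that lie in one bounded set, and on which $\langle\tau,g\rangle$ has a common positive lower bound.

Let $y^*\in\mathcal N$ and $J=Dg(y^*)$. Since $J$ is not symmetric, lemma 3.3 covers the linear field $e\mapsto Je$. Apply the preceding observation to the shell $1\le|e|\le2$.

As $r\to0$, $g(y^*+re)/r\to Je$ uniformly on bounded sets. So for all $r\le r_0$, the rescaled paths satisfy $\langle\tau,g\rangle\ge cr$ and $|g|\le Cr$. Their steepness is therefore bounded below uniformly in $r$. Chaining overlapping shells joins any two points of the punctured ball of radius $2r_0$ around $y^*$.

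Take $r_0$ small enough that these balls are disjoint and lie in $\mathcal B$. Apply the observation to $g$ on $\mathcal B$ with the open $r_0$-balls around $\mathcal N$ removed. From outside $\mathcal B$, move radially inward. Since $g$ is bounded, these paths are also uniformly steep. Concatenation finishes the proof. ∎

**Lemma A.2.** *There is $\eta>0$ such that the following holds for every $\eta$-rich $Z$ and every $\alpha>0$. Let $\mathcal C\subset\mathbb R^d$ be closed, and invariant under*
$$y\mapsto y+\alpha t\langle z_l,g(y)\rangle z_l$$
*for every $l$ and every $t$ in the support of the noise. If $\mathcal C\not\subset\mathcal N$, then $\mathcal B\subset\mathcal C$.*

*Proof.* Let $\nu_1,\nu_2$ be unit vectors with $|\nu_1+\nu_2|\ge\rho/2$. Some unit vector with at most two nonzero coordinates has positive inner product with both. Indeed, either $\nu_1=\nu_2$, or the matrix $(\nu_1,\nu_2)$ has a nonzero $2\times2$ minor. By compactness, both inner products can be made at least $2\eta$, for some $\eta>0$ depending only on $\rho$ and $d$. Hence some column of any $\eta$-rich $Z$ has positive inner product with both vectors.

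Let $p(t)=p+t\tau$, $0\le t\le\ell$, be a $\rho$-steep edge with $p\in\mathcal C$. On some $\delta$-neighborhood of the edge, $g\ne0$ and $\langle\tau,g\rangle\ge\rho|g|/2$. Put $D(t)=\operatorname{dist}(p(t),\mathcal C)^2$. Suppose $D(t)<\delta^2$. Let $y\in\mathcal C$ be a nearest point to $p(t)$, and let $\nu=p(t)-y$.

We claim that $\langle\nu,\tau\rangle\le0$. Otherwise, the sum of the unit vectors along $\nu$ and $g(y)$ has inner product greater than $\rho/2$ with $\tau$. So some column satisfies $\langle z_l,\nu\rangle>0$ and $\langle z_l,g(y)\rangle>0$. By assumption 2.3, $\mathcal C$ contains $y+hz_l$ for arbitrarily small $h>0$. These points are closer to $p(t)$ than $y$ is, a contradiction.

It follows that $D(t+h)\le|\nu+h\tau|^2\le D(t)+h^2$ for $h>0$. Taking $k$ steps of size $\ell/k$, with $k$ large, gives $D(\ell)\le\ell^2/k$. Hence $p(\ell)\in\mathcal C$. By lemma A.1, $\mathcal C$ contains $\mathcal B\setminus\mathcal N$, and therefore its closure $\mathcal B$. ∎

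**Lemma A.3.** *Let $y^*\in\mathcal N$ have index $+1$. For all large $H$ and $R$, there are a point $\psi^*=(u^*,v^*)\in\Psi$ with every $Zu_k^*\ne0$, and an open neighborhood $U$ of $(y^*,\psi^*)$, with the following property. For all small $\alpha$ and from any state in $U$, $y_n\to y^*$ geometrically with probability at least $1/2$.*

*Proof.* Let $J=Dg(y^*)$. By lemma 3.4, $K_*J$ is Hurwitz for some positive definite $K_*$. After rescaling, $K_*=\sum_{j=1}^dh_jh_j^\top$ with nonzero vectors $h_j\in(-1,1)^d$.

Since $Z$ has rank $d$, we can choose the $u_k^*$ among $d$ fixed vectors so that $\tanh(Zu_k^*)$ runs cyclically through $h_1,\dots,h_d$. Set $v_k^*=2/R$. For large $R$, the point $\psi^*$ is interior to $\Psi$. With $D_k=\operatorname{diag}(\tanh'(Zu_k^*))$,
$$K(\psi^*)=ZZ^\top+\sum_k\tanh(Zu_k^*)\tanh(Zu_k^*)^\top+\frac4{R^2}\sum_kD_kZZ^\top D_k .$$
Thus $(d/H)K(\psi^*)=K_*+O(H^{-1}+R^{-2})$, and $K(\psi^*)J$ is Hurwitz for all large $H$ and $R$.

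By Lyapunov's theorem there is an inner product with $\langle e,K(\psi^*)Je\rangle_*=-|e|^2$. Put $e_n=y_n-y^*$. Let $n_{\rm ex}$ be the exit time of $X_n$ from the ball of radius $r$ around $(y^*,\psi^*)$. For small $r$ and $\alpha$, clipping is inactive at times $n<n_{\rm ex}$. At such times, (5) and Taylor's formula give
$$\mathbb E\big[|e_{n+1}|_*^2\,\big|\,\mathcal F_n\big]\le|e_n|_*^2-2\alpha|e_n|^2+C(\alpha r+\alpha^2)|e_n|^2 .$$
Fix $r$ small. For all small $\alpha$, Jensen's inequality yields
$$\mathbb E\big[|e_{n+1}|_*\,\big|\,\mathcal F_n\big]\le(1-c\alpha)|e_n|_*\qquad\text{on }\{n<n_{\rm ex}\}.$$
Hence $\mathbb E[|e_n|1_{\{n\le n_{\rm ex}\}}]\le C(1-c\alpha)^n|e_0|$.

By (5), the expected distance traveled by $X_n$ up to time $n_{\rm ex}$ is at most $C|e_0|$, with $C$ independent of $\alpha$. An exit from a starting point within $r/2$ of the center requires a distance of at least $r/2$. By Markov's inequality, this has probability at most $1/2$ if $U$ is small enough.

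Finally, $\sum_n(1-c\alpha/2)^{-n}|e_n|1_{\{n\le n_{\rm ex}\}}$ has finite expectation. This gives geometric convergence on $\{n_{\rm ex}=\infty\}$. ∎

Call a closed set $\mathcal I\subset\mathbb R^d\times\Psi$ *invariant* if $T_\xi(\mathcal I)\subset\mathcal I$ for every $\xi$ in the support of the noise vector. This support is a product of sets containing zero, so it includes vectors that update only one weight.

**Lemma A.4.** *If an invariant set $\mathcal I$ contains a point $(y,\psi)$ with $y\notin\mathcal N$, then it contains each point $(y^*,\psi^*)$ of lemma A.3.*

*Proof.* Let $\Gamma=\{\psi:\mathcal B\times\{\psi\}\subset\mathcal I\}$, which is closed. Updates of a single weight $w_l$ leave $\psi$ unchanged, so lemma A.2 applies to every slice of $\mathcal I$. Therefore
$$(y,\psi)\in\mathcal I\ \text{ and }\ y\notin\mathcal N\quad\Longrightarrow\quad\psi\in\Gamma .$$
In particular, $\Gamma$ is not empty.

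Let $\psi\in\Gamma$, and let $j$ be a coordinate with $\partial_jF(\psi)\ne0$. By the inverse function theorem at a point of $\mathcal N$, the set $g(\mathcal B)$ contains a neighborhood of zero. So we can choose $y\in\mathcal B$ with $\langle\partial_jF(\psi),g(y)\rangle$ of either strict sign.

From $(y,\psi)$, update only $\psi_j$, with a small positive multiplier. The new logits are still outside $\mathcal N$, so the new weights lie in $\Gamma$. Thus $\Gamma$ accumulates at $\psi$ from each side of coordinate $j$ that the box $\Psi$ permits.

It follows that $\Gamma$ contains every segment of $\Psi$ in direction $j$ that starts in $\Gamma$ and along which $\partial_jF\ne0$. Otherwise, since $\Gamma$ is closed, the initial point of a gap would contradict the accumulation property.

The derivative
$$\partial F/\partial u_{kl}=v_k\operatorname{diag}(\tanh'(Zu_k))\,z_l$$
never vanishes on $\Psi$. So we can move $u$ to $u^*$ within $\Gamma$, one coordinate at a time. There $\partial F/\partial v_k=\tanh(Zu_k^*)\ne0$, so we can then move $v$ to $v^*$. Hence $\psi^*\in\Gamma$, and $y^*\in\mathcal B$ completes the proof. ∎

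**Proof of theorem 3.5.** If the game is not potential, choose $\eta$ by lemma A.2. Then choose $H$, $R$ and $\alpha$ so that lemma A.3 holds at all zeros of index $+1$. By lemma 3.2 there are finitely many of these, and at least one.

*Step 1: $X_n$ has a limit point almost surely.* Put $b_n=Zw_n=y_n-F(\psi_n)$ and $W_n=b_n^\top(ZZ^\top)^{-1}b_n$. The increment of $b_n$ is bounded and has conditional mean $\alpha ZZ^\top g(y_n)$. Since $F$ and $g$ are bounded, (3) gives
$$\mathbb E[W_{n+1}-W_n|\mathcal F_n]\le2\alpha\langle b_n,g(y_n)\rangle+C\le C'-2\alpha\kappa|y_n| .$$
This drift is at most $-1$ outside a ball, and $W_n\geq0$. By optional stopping, $y_n$ returns to that ball infinitely often. Since $\Psi$ is compact, the set $\mathcal I_\infty$ of limit points of $X_n$ is not empty.

*Step 2: if $\mathcal I_\infty\subset\mathcal N\times\Psi$, then $y_n$ converges.* Let $y^\circ\in\mathcal N$ be a limit point of $y_n$. By (5), $|y_{n+1}-y^\circ|\le C|y_n-y^\circ|$.

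If $y_n\not\to y^\circ$, then for every small $r$ the sequence exits the $r$-ball around $y^\circ$ infinitely often. It therefore has a limit point in the shell $r\le|y-y^\circ|\le Cr$. For small $r$ this shell does not meet $\mathcal N$, a contradiction.

*Step 3: potential games.* Let $\nabla=D_\theta y(\theta_n)^\top g(y_n)$ and $\Delta=\theta_{n+1}-\theta_n$. Let $\bar\xi$ bound the multipliers. For each coordinate, $\nabla_j\Delta_j\ge0$ and $|\Delta_j|\le\alpha\bar\xi|\nabla_j|$. Suppose a function $\Phi$ has a $\beta$-Lipschitz gradient on $\mathbb R^m\times\Psi$, equal to $\nabla$ at $\theta_n$. For $\alpha\le1/(\beta\bar\xi)$,
$$\Phi(\theta_{n+1})-\Phi(\theta_n)\ge\tfrac12\langle\nabla,\Delta\rangle\ge\frac\alpha2\sum_{l=1}^m\xi_{n,l}\langle z_l,g(y_n)\rangle^2 ,\tag{6}$$
where $\xi_{n,l}$ is the multiplier of $w_l$.

In a potential game, let $\Phi$ be a potential of $g$ composed with $y(\theta)$. Its gradient is Lipschitz by lemma 3.2, and it is bounded above by (3). Take expectations in (6) and sum over $n$. Since $Z$ has rank $d$, we get $\sum_n\mathbb E|g(y_n)|^2<\infty$. So $g(y_n)\to0$ almost surely, and step 2 proves part 1.

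*Step 4: all other games.* We first show that $\mathcal I_\infty$ is almost surely invariant. Fix countable bases for the state space and for the support of the noise vector. By the conditional Borel–Cantelli lemma, the following holds almost surely for every pair of nonempty basic open sets $O,O'$: if $X_n\in O$ infinitely often, then $(X_n,\xi_n)\in O\times O'$ infinitely often.

So for each $X\in\mathcal I_\infty$ and each $\xi$ in the support, a subsequence of $(X_n,\xi_n)$ tends to $(X,\xi)$. By continuity, $T_\xi(X)\in\mathcal I_\infty$.

Let $\mathcal E$ be the event that $y_n$ converges to a point of $\mathcal N$. Almost surely outside $\mathcal E$, steps 1 and 2 show that $\mathcal I_\infty$ contains a point with $y\notin\mathcal N$. By lemma A.4 it then contains $(y^*,\psi^*)$, so $X_n\in U$ infinitely often. By lemma A.3, $\mathbb P[\mathcal E|\mathcal F_n]\ge1/2$ infinitely often.

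But Lévy's zero–one law gives $\mathbb P[\mathcal E|\mathcal F_n]\to0$ almost surely outside $\mathcal E$. Hence $\mathbb P[\mathcal E]=1$. With proposition 3.1, this proves part 1.

*Step 5: parts 2 and 3.* Consider the states obtained from $X_0$ by finitely many maps $T_\xi$ with $\xi$ in the support, including $X_0$ itself. Their closure is invariant. By lemma A.4, one of these states lies in $U$. By continuity, the chain enters $U$ with positive probability, and lemma A.3 gives part 2.

At a zero of index $-1$, the polynomial $\lambda\mapsto\det(\lambda I-K(\psi)Dg(y^*))$ is negative at zero and positive for large $\lambda$. This gives part 3. ∎

**Proof of corollary 3.6.** The estimation errors $\delta_n$ are uniformly bounded, and
$$\mathbb E\big[|\delta_n|\,\big|\,\mathcal F_n\big]\le\beta_n:=C(n+1)^{-3/2}.$$
Hence $\sum_n|\delta_n|<\infty$ almost surely. Also $|X_{n+1}-T_{\xi_n}(X_n)|\le C|\delta_n|$. We revisit the steps above.

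- The drift in step 1 gains a term $C\beta_n(1+|y_n|)$, which is absorbed for large $n$.
- Step 2 and the invariance of $\mathcal I_\infty$ only need $\delta_n\to0$.
- The lower bound in step 3 loses the summable term $C|\delta_n|$.
- In lemma A.3, the bound on $\mathbb E[|e_{n+1}|_*\,|\,\mathcal F_n]$ gains a term $C\beta_n$.

For a start in $U$ at time $n_0$, the last change increases the bound on the expected distance traveled by $C\sum_{n\ge n_0}\beta_n$. For large $n_0$, the chain therefore stays in the ball, with $\sum_n|e_n|<\infty$, with probability at least $1/4$. Step 4 concludes as before. ∎

**Proof of proposition 5.1.** The deviations $15\to12\to10\to15$ are all strictly profitable, since $156>150$, $130>120$ and $105>100$. No function increases around a cycle, so extended transitivity fails. These deviations also exclude pure shared equilibria.

For each pair of spreads, one of the two rows of $M$ is strictly larger in both corresponding columns. So no shared equilibrium has support of size two.

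All rows of $M$ sum to $360$, so the uniform policy is an equilibrium. Direct computation gives
$$v^\top Mv=6v_1^2+9v_3^2\qquad\text{whenever }v_1+v_2+v_3=0 .\tag{7}$$
The difference $v$ of two fully mixed equilibria satisfies $v^\top Mv=0$, so it is zero.

On the two non-idle logits, $G(x)=D\pi_x^\top M\pi_x$. Since $M\pi_0$ is a constant vector, $DG(0)=D\pi_0^\top M\,D\pi_0$. By (7), there are a ball $O$ around zero and $c>0$ such that
$$e^\top Df(x)\,e\ge c|e|^2\qquad\text{for all }x\in O\text{ and all small }q .$$
By uniqueness and compactness, all $\epsilon_0$-shared equilibria have their non-idle logits in $O$ if $\epsilon_0$ is small. By proposition 3.1, so do the regularized equilibria for small $q$.

For part 1 and small $\alpha$, each map $x\mapsto x+\alpha\,\xi\odot f(x)$ is a diffeomorphism of $\mathbb R^2$. On $O$, its Jacobian determinant is at least $1+c\alpha(\xi_1+\xi_2)$. For almost every noise sequence, the product of these lower bounds diverges.

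Fix such a sequence and a time $n$. Since $O$ has finite area, the set of time-$n$ points whose orbits stay in $O$ forever is null. So is its preimage at time zero. A union over $n$ and Fubini's theorem show that, from almost every $y_0$, the iterates almost surely lie outside $O$ infinitely often.

For part 2, both $K$ and $Dg$ are block diagonal with respect to $(x,s)$. The $x$-block of their product is $K_x\,Df$, with $K_x$ positive definite. Its trace is positive on $O$, so it has an eigenvalue with positive real part. ∎
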